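# An $\Omega(\sqrt n)$ lower bound for arcwise interior-point methods on unweighted planar shortest-path problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent note [1] shows that scalar-centered Newton methods need $\Omega(\sqrt n)$ directions on a dense linear program with irrational entries. We obtain the same order on a shortest-path problem in a planar digraph with $n$ arcs of unit length. The bound holds for every *arcwise* method, meaning one that solves Laplacian systems exactly and otherwise applies a common entrywise rule to all arcs. Such a method needs more than $\sqrt n/10$ solves to halve the gap from a perfectly centered feasible start, which is optimal up to the constant.

On the same instance, a feasible polygonal path whose complementarity products stay within a constant factor of their initial value needs $\Omega(\sqrt n)$ segments to reduce the gap sixfold, whatever its directions. A variant of the graph shows that zero-respecting methods need $\Omega(n^{1/3})$ electrical flows to approximate an undirected unit-capacity maximum flow within a constant factor. This matches the upper bound of Christiano, Kelner, Mądry, Spielman and Teng up to logarithms. We do not recover the full factor $\log(1/\varepsilon)$ of [1].

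## 1 Main theorems and their scope

Let $A$ be the vertex–arc incidence matrix of a connected digraph with $n$ arcs, so that $(A^Ty)_{(u,v)}=y(u)-y(v)$. For a source $u_0$ and a sink $v_0$, put $\chi=e_{u_0}-e_{v_0}$ and $b=\beta\chi$ with $\beta>0$. The shortest-path problem and its dual are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.\tag{1}$$

Set $r_p=Ax-b$, $r_d=A^Ty+s-c$ and $\mu=x^Ts/n$. Vectors indexed by vertices are called *potentials*.

At a point with $x,s>0$, the primal-dual Newton system is

$$A\Delta x=-r_p,\qquad A^T\Delta y+\Delta s=-r_d,\qquad s\circ\Delta x+x\circ\Delta s=h.\tag{2}$$

Scalar centering means $h=\theta\mathbf 1-x\circ s$. With the entrywise quotient $d=x/s$, elimination gives

$$A\operatorname{Diag}(d)A^T\Delta y=b-A(x+h/s+d\circ r_d),$$

and $\Delta s,\Delta x$ are then recovered arc by arc. We allow every computation of this shape.

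An *arcwise method* stores arc vectors and potentials, beginning with $c$ and the zero potential. It has three operations.

1. Apply one function $\psi:\mathbb R^q\to\mathbb R$ entrywise to $q$ stored arc vectors, or to $q$ stored potentials, and store the result.
2. Store $A^Ty$ for a stored potential $y$.
3. For stored arc vectors $d>0$ and $g$ and a scalar $\zeta$, store an exact solution $w$ of

$$A\operatorname{Diag}(d)A^Tw=\zeta b+Ag.\tag{3}$$

Only the third operation is counted, and we refer to it as a *call*. The choices of $\psi$, $\zeta$ and the operands may depend on the whole instance, all earlier results and random bits. The function $\psi$ need not be continuous.

In particular, any sequence of scalar-centered Newton steps from $(\rho\mathbf 1,0,\rho\mathbf 1)$ is arcwise, with one call per direction. This holds for every choice of $\theta$ and of the primal and dual step lengths. Section 8.1 lists further examples.

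**Theorem 1.1 (Unit lengths, arcwise methods).** *Let $p\ge2$ be an integer. The digraph $G_p$ of Section 2 is simple and planar, has treewidth at most three, and has $n=96p^2-24p$ arcs. For $c=\mathbf 1$ and any $\beta>0$, both problems in (1) are strictly feasible, with optimal value $z^*=4p\beta$.*

*Every triple $(x,y,s)$ with $x,s\ge0$ that an arcwise method stores after at most $p$ calls satisfies*

$$c^Tx\ge 2z^*\left(1-\frac{\|r_p\|_1}{\beta}\right),\qquad b^Ty\le \frac{z^*}{2}\,\bigl(1+\|r_d\|_\infty\bigr).\tag{4}$$

*For $\beta=8p$ we have $b=A\mathbf 1$, so $(\mathbf 1,0,\mathbf 1)$ is feasible and perfectly centered with $\mu=1$. Reaching a feasible point with $\mu\le1/2$ then takes more than $p>\sqrt n/10$ calls.*

The graph is fixed before the method is chosen, and (4) holds for every outcome of the random bits. No neighborhood or residual condition is imposed.

The order $\sqrt n$ cannot be raised. From a perfectly centered feasible point, full steps with $\theta=(1-0.4/\sqrt n)\mu$ multiply $\mu$ by $1-0.4/\sqrt n$. They also keep $\|x\circ s-\mu\mathbf 1\|_2\le0.4\mu$ along every segment [3, Chapter 5]. Hence $\lceil2\sqrt n\rceil$ calls always halve the gap.

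Theorem 1.1 uses exact solves. The next result replaces that hypothesis by a centrality condition and places no restriction on directions.

**Theorem 1.2 (Same instance, arbitrary directions).** *Take $G_p$ with $b=A\mathbf 1$ and $c=\mathbf 1$, and let $\Lambda\ge1$ be an integer. Suppose that a polygonal path of feasible triples leads from $(\mathbf 1,0,\mathbf 1)$ to a point with $\mu\le1/6$, and that all its points satisfy*

$$1/\Lambda\le x_es_e\le\Lambda\quad\text{for every arc } e.\tag{5}$$

*Then the path has at least $p/(85\Lambda^2)$ segments.*

The short-step trajectory above, stopped at $\mu=1/6$, satisfies (5) with $\Lambda=10$. So this order is also attained.

For the third result, orient an undirected unit-capacity graph arbitrarily and put $b=\chi$. An edge is *untouched* if every potential returned by a call so far has equal values at its two ends. A method is *zero-respecting* if:

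- in each call (3), $d$ has one common positive value on the untouched edges and $g$ vanishes on them;
- its output is a feasible flow that vanishes on the untouched edges.

On touched edges, $d\ge0$ and $g$ are arbitrary, provided that (3) is solvable.

**Theorem 1.3 (Undirected maximum flow).** *For each integer $N\ge1$ there is a planar undirected graph with $n=8N^3+2N$ unit-capacity edges and maximum flow value $2N$, on which a zero-respecting method with $k$ calls returns a flow of value at most $2k$. In particular, exceeding half the optimum takes more than $n^{1/3}/5$ calls.*

For any fixed relative error, the algorithm of Christiano et al. [4] uses $n^{1/3}\log^{O(1)}n$ electrical flows. With unit capacities and exact solves it is zero-respecting. Indeed, each resistance depends only on global scalars and the past congestion of its edge, only congested edges are deleted, and the output is a scaled average of computed flows. The exponent $1/3$ is therefore optimal for this class.

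These theorems concern the stated classes of methods. Breadth-first search solves the instance of Theorem 1.1 in linear time.

## 2 The digraph and its flag of cells

Take vertices $u_j,v_j$ for $0\le j\le N$. A *rung at level $j$* is a directed path from $u_j$ to $v_j$ whose inner vertices meet no other arc. The arcs are divided into cells.

- Cell $0$ consists of $F$ rungs at level $0$.
- For $1\le j\le N$, cell $j$ consists of two rungs at level $j$ and four *bridge arcs*,

$$u_{j-1}\to u_j,\qquad v_j\to v_{j-1},\qquad v_{j-1}\to u_j,\qquad v_j\to u_{j-1}.\tag{6}$$

The first two bridge arcs are *rail arcs* and the last two are *cross arcs*. We call any such digraph a *bridge chain*.

Two properties of a cell $j\ge1$ drive the proof. First, it is Eulerian. Within the cell, $u_j$ and $v_j$ have in-degree and out-degree two, and every other vertex has in-degree and out-degree one. Writing $\mathbf 1_j$ for the indicator of cell $j$, we get

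$$A\mathbf 1_j=0\quad(j\ge1),\qquad A\mathbf 1=F\chi.\tag{7}$$

Second, if orientations are ignored, each of $u_j,v_j$ is joined to both $u_{j-1}$ and $v_{j-1}$. With equal conductances these four arcs form a balanced Wheatstone bridge.

The underlying graph is built from the complete graphs on $\{u_{j-1},v_{j-1},u_j,v_j\}$ by gluing along the edges $u_jv_j$ and then replacing those edges by parallel paths. Both operations preserve planarity and treewidth at most three.

The digraph $G_p$ is the bridge chain with $N=2p-1$ and $F=8p$, in which the two rungs at level $N$ have length $2$ and all other rungs have length $8p$. Its number of arcs is

$$n=64p^2+(2p-2)(16p+4)+8=96p^2-24p.$$

A directed path can leave $\{u_0,\dots,u_N\}$ only by traversing a whole rung. Hence:

- a path from $u_0$ to $v_0$ that avoids cell $N$ has length at least $8p$;
- the distance from $u_0$ to $v_0$ is $2N+2=4p$, attained by the rail arcs and a rung at level $N$.

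This gives $z^*=4p\beta$. The triple $((\beta/F)\mathbf 1,0,\mathbf 1)$ is strictly feasible.

In any bridge chain, let $T_k$ be the set of vertices on rungs at levels $k,\dots,N$, endpoints included. An arc vector is *$k$-flat* if it is constant on each cell $j>k$. A potential is *$k$-flat* if it is constant on $T_k$.

A $k$-flat vector is also $(k+1)$-flat. Every arc of a cell $j>k$ has both ends in $T_k$, so $A^Ty$ is $k$-flat whenever $y$ is.

## 3 One call exposes at most one cell

**Lemma 3.1 (Balanced bridge).** *In a bridge chain, let $0\le k<N$ and let $d>0$ and $g$ be $k$-flat. Then every solution $w$ of (3) is $(k+1)$-flat.*

*Proof.* All arcs meeting $T_{k+1}$ belong to cells $j>k$. By (7), $Ag$ vanishes on $T_{k+1}$, and so does $b$. Thus, for each $t\in T_{k+1}$,

$$\sum_{e\text{ joins }t\text{ and }t'}d_e\,\bigl(w(t)-w(t')\bigr)=0.\tag{8}$$

The only arcs with exactly one end in $T_{k+1}$ are the bridge arcs of cell $k+1$. They share a conductance $\bar d>0$. Put

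$$z=w-\tfrac12\bigl(w(u_k)+w(v_k)\bigr)\mathbf 1.$$

At $t=u_{k+1}$ and at $t=v_{k+1}$, these arcs contribute $2\bar d\,z(t)$ to (8). Multiply (8) by $z(t)$ and sum over $T_{k+1}$:

$$2\bar d\,\bigl(z(u_{k+1})^2+z(v_{k+1})^2\bigr)+\sum_{e=(t,t'):\ t,t'\in T_{k+1}}d_e\bigl(z(t)-z(t')\bigr)^2=0.$$

Since $T_{k+1}$ induces a connected subgraph, $z$ vanishes on it. ∎

**Corollary 3.2.** *If $c$ is constant on each cell, then after $k\le N$ calls every vector stored by an arcwise method is $k$-flat.*

*Proof.* The initial vectors are $0$-flat. The first two operations preserve $k$-flatness, and Lemma 3.1 handles each call. ∎

## 4 Primal and dual certificates: proof of Theorem 1.1

**Lemma 4.1.** *In $G_p$, let $x\ge0$ and $y$ be $p$-flat. Then, for every real $\beta$,*

$$\mathbf 1^Tx\ge 8p\,\bigl(\beta-\|Ax-\beta\chi\|_1\bigr),\qquad \chi^Ty\le 2p\,\max_e\,(A^Ty)_e.\tag{9}$$

*Proof.* Since $p<N$, the vector $x$ is constant on cell $N$. Let $x'$ be $x$ with this cell set to zero. By (7), $Ax'=Ax$.

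Let $\pi(t)$ be the smaller of $8p$ and the distance from $t$ to $v_0$ after the arcs of cell $N$ are deleted. Then $0\le\pi\le8p$ and $\chi^T\pi=8p$. Moreover $(A^T\pi)_e\le1$ outside cell $N$. Therefore

$$\mathbf 1^Tx\ge\mathbf 1^Tx'\ge\pi^TAx'=8p\beta+\pi^T(Ax-\beta\chi),$$

which gives the first inequality.

For the second, sum $A^Ty$ over the $2p$ rail arcs of cells $1,\dots,p$. The sum telescopes to

$$y(u_0)-y(u_p)+y(v_p)-y(v_0).$$

This equals $\chi^Ty$ because $y(u_p)=y(v_p)$. ∎

By Corollary 3.2, the lemma applies after at most $p$ calls. If $s\ge0$, every entry of $A^Ty=\mathbf 1+r_d-s$ is at most $1+\|r_d\|_\infty$. Substituting $z^*=4p\beta$ in (9) proves (4).

For $\beta=8p$, a feasible triple obeying (4) has

$$n\mu=c^Tx-b^Ty\ge\tfrac32z^*=48p^2>n/2.$$

Finally, $n<100p^2$. This proves Theorem 1.1. ∎

## 5 An infeasible start that dominates an optimum

We next state the bound in the format of [1], with residual $r=(r_p,r_d)$.

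**Corollary 5.1.** *Take $G_p$ with $b=\chi$ and $c=\mathbf 1$, so that all data lie in $\{0,\pm1\}$. The start $(\sqrt n\,\mathbf 1,0,\sqrt n\,\mathbf 1)$ is perfectly centered, has two nonzero residuals, and dominates an optimal pair $(x^*,s^*)$.*

*Every scalar-centered Newton run from this start, with positive iterates and arbitrary real primal and dual step lengths, needs more than $\sqrt n/10$ calls to reach a point with*

$$\frac{\|r\|_2}{\|r^0\|_2}\le n^{-2}\qquad\text{and}\qquad\frac{\mu}{\mu_0}\le n^{-2}.\tag{10}$$

*Proof.* Let $x^*$ be the indicator of a shortest path, and put $y^*(t)=\min\{4p,\operatorname{dist}(t,v_0)\}$. These are optimal, and $0\le s^*\le(4p+1)\mathbf 1$. Since $n\ge64p^2$, the start dominates $(x^*,s^*)$.

The initial residuals are $(8p\sqrt n-1)\chi$ and $(\sqrt n-1)\mathbf 1$, so $\|r^0\|_2\le\sqrt3\,n$. Also $\mu_0=n$. Thus (10) implies $\|r\|_2<1/2$ and $x^Ts\le1$.

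Each step multiplies each residual by a scalar. At a point satisfying (10) we therefore have

$$Ax=\beta'\chi,\qquad A^Ty+s=\gamma\mathbf 1,\qquad \beta',\gamma>1/2.$$

If at most $p$ calls were made, Lemma 4.1 gives

$$x^Ts=\gamma\mathbf 1^Tx-\beta'\chi^Ty\ge6p\,\beta'\gamma>1,$$

a contradiction. ∎

Nothing is assumed about residuals at intermediate points or along segments.

## 6 A moving front: proof of Theorem 1.2

Fix a feasible triple satisfying (5), and define

$$\phi_j=y(u_j)-y(v_j),\qquad 0\le j\le N.$$

For $j\ge1$, let $q_j$ be the total flow on the two bridge arcs of cell $j$ that enter $u_j$. By conservation on $T_j$, it is also the total flow on the two that leave $v_j$.

The slack of an arc $(t,t')$ is $1-y(t)+y(t')>0$. Add the slacks along $v_j\to u_{j-1}\to u_j$, along the two rail arcs of cell $j$, and along a rung at level $N$. This gives, respectively,

$$\phi_j>-2,\qquad \phi_{j-1}<\phi_j+2\quad(1\le j\le N),\qquad \phi_N<2.\tag{11}$$

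**Lemma 6.1 (Local growth).**

*(a) If $2\le j\le N$, $\phi_j\ge1$ and $q_j\ge4\Lambda$, then $\phi_{j-1}\ge\phi_j+1$.*

*(b) If $1\le j<N$ and $\phi_j\ge2\Lambda^2$, then $q_j\ge q_{j+1}+1/\Lambda$.*

*Proof.* (a) There are $t,t'\in\{u_{j-1},v_{j-1}\}$ such that the arcs $(t,u_j)$ and $(v_j,t')$ each carry at least $2\Lambda$. By (5), each has slack at most $1/2$. Adding the two slacks gives

$$y(t)-y(t')\ge\phi_j+1\ge2.$$

The left side is $0$, $-\phi_{j-1}$ or $\phi_{j-1}$. By (11), only the last is possible.

(b) The cross arc $(v_j,u_{j+1})$ has the slack of $(u_j,u_{j+1})$ plus $\phi_j$. The cross arc $(v_{j+1},u_j)$ has the slack of $(v_{j+1},v_j)$ plus $\phi_j$. So their combined flow $\xi$ is at most $2\Lambda/\phi_j\le1/\Lambda$.

The slacks on a rung at level $j$ sum to its length minus $\phi_j$. One of them is therefore at most $1$, and the rung carries at least $1/\Lambda$. The two rungs together carry $\varrho\ge2/\Lambda$.

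Conservation at $u_j$ reads $q_j=q_{j+1}+\varrho-\xi$, which proves (b). ∎

Put $M=10\Lambda^2$.

**Lemma 6.2 (Slope behind the front).** *If $i\ge1$ and $\phi_i\ge M$, then $\phi_{j-1}\ge\phi_j+1$ for all $2\le j\le i$.*

*Proof.* By (11), $N-i>(M-2)/2\ge4\Lambda^2$, and $\phi_l\ge2\Lambda^2$ for $i\le l<i+4\Lambda^2$. Summing Lemma 6.1(b) over these $l$ gives $q_i\ge4\Lambda$.

Suppose that $j\ge2$, $\phi_j\ge M$ and $q_j\ge4\Lambda$. Part (a) gives $\phi_{j-1}\ge\phi_j+1$. Part (b) then gives $q_{j-1}\ge4\Lambda$. Downward induction from $j=i$ finishes the proof. ∎

Define the *front* of the triple to be the largest $i\ge1$ with $\phi_i\ge M$, or $0$ if there is none.

**Lemma 6.3 (Progress of one segment).** *If a segment consists of feasible triples satisfying (5), the fronts of its endpoints differ by at most $8M$.*

*Proof.* Let $\phi,\phi'$ belong to the endpoints, with fronts $f,f'$. Suppose that $f'>f+8M$. Put $i=f+1$ and $D=4M$, so that $f'\ge i+2D$. Lemma 6.2 gives $\phi'_{i+D}\ge M+D$.

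Consider the point of the segment with $\phi''=\frac34\phi+\frac14\phi'$. By (11),

$$\phi''_{i+D}>-\tfrac32+\tfrac54M\ge M.$$

Lemma 6.2 at this point yields $\phi''_i-\phi''_{i+D}\ge D$. On the other hand, $\phi_i<M$ and (11) give

$$\phi''_i-\phi''_{i+D}<\tfrac34(M+2)+\tfrac14\cdot2D<D.$$

This is a contradiction. ∎

The initial front is $0$. At the final point,

$$16p^2\ge n\mu\ge z^*-b^Ty=8p\,(4p-\phi_0),$$

so $\phi_0\ge2p$. By (11), the final front is at least $p-5\Lambda^2$.

If the path has $K$ segments, Lemma 6.3 gives $80\Lambda^2K\ge p-5\Lambda^2$. Since $K\ge1$, it follows that $85\Lambda^2K\ge p$. This proves Theorem 1.2. ∎

## 7 An undirected chain: proof of Theorem 1.3

An *arm* is a bundle of $2N$ internally disjoint paths, each of length $2N$, with common endpoints. It has capacity $2N$ but the same effective resistance as a single edge.

Take vertices $u_j,v_j$ for $0\le j\le N$. For $1\le j\le N$, cell $j$ now consists of:

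- an arm from $u_{j-1}$ to $u_j$;
- an arm from $v_{j-1}$ to $v_j$;
- the two cross edges $u_{j-1}v_j$ and $v_{j-1}u_j$.

There are no rungs. The graph has $8N^3+2N$ edges and is planar by the argument of Section 2.

The $2N$ cross edges form a cut between $u_0$ and $v_0$. Route one unit through each of them, using the arms on the two sides. No arm carries more than $2N$ units, so the maximum flow value is $2N$.

We claim that after $k$ calls all cells $j>k$ are untouched. This holds for $k=0$. Assume it for some $k<N$, and let $w$ be the potential returned by the next call.

The cells $j>k$ form a connected graph on which $d$ is a positive constant and $g=0$. So $w$ is harmonic at all its vertices except possibly $u_k$ and $v_k$. By the maximum principle, those two values determine $w$ on this graph.

Let $\bar w=(w(u_k)+w(v_k))/2$. Assign the value $\bar w$ to $u_{k+1}$, $v_{k+1}$ and all later cells, and interpolate linearly along the paths in the arms of cell $k+1$. Up to the common conductance, the net current into $u_{k+1}$ is

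$$2N\cdot\frac{w(u_k)-\bar w}{2N}+\bigl(w(v_k)-\bar w\bigr)=0.$$

The same holds at $v_{k+1}$. Harmonicity at the remaining vertices follows from linearity or constancy. This assignment therefore equals $w$, and the cells $j>k+1$ stay untouched.

The output after $k$ calls thus uses at most $2k$ edges of the cut. A value above $N$ requires

$$k>N/2\ge\tfrac12(n/10)^{1/3}>n^{1/3}/5.$$

This proves Theorem 1.3. ∎

Completing the output to a maximum flow takes at least $2(N-k)$ further augmentations of one unit each. Calls and unit augmentations together therefore number at least $N$. Adding parallel edges between $u_0$ and $v_0$, the preconditioning device of [5], changes neither the induction nor this deficit.

## 8 Extensions and limits

### 8.1 Weights, other barriers, capacities and rounding

Each of the following stays within the arcwise model, with one call per right-hand side.

- **Correctors.** The vector $h$ in (2) may be any entrywise function of earlier iterates and directions. This includes product correctors and clipped centrality correctors.
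- **Adaptive weights.** Weights may be updated by a common rule from each arc's own history and from arbitrary global scalars. Their size and spread are unrestricted.
- **Separable metrics.** The conductance $x/s$ may be replaced by $x^2$, $s^{-2}$, or any positive entrywise function of stored vectors.
- **Unit capacities.** Eliminating the slacks and multipliers of $x\le\mathbf 1$ changes $d$ and $g$ entrywise. For $\beta=1$ the optimum is unchanged, and the primal inequality in (4) still holds.
- **Rounding.** A deterministic rounding rule is an entrywise function. So Theorem 1.1 applies when iterates and exact solutions of (3) are rounded to any precision.

The induction uses only flatness. After $k$ calls, a method may therefore also overwrite its arc vectors arbitrarily on cells $0,\dots,k$.

### 8.2 Integer costs and higher accuracy

**Proposition 8.1.** *For all integers $p,L\ge1$ there is a planar instance of (1) with $n=(18p+4)pL$ arcs, integer costs in $[1,2^L]$, and a perfectly centered integral feasible start, on which every arcwise method needs more than $\sqrt{nL/22}$ calls to reach a feasible point with $\mu/\mu_0<2^{-L}/11$.*

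*Proof.* Take the bridge chain with $N=F=pL$ and all rungs of length $6p$. Give the arcs of cell $j$ the cost $c_j=2^{L-\lfloor j/p\rfloor}$.

Put $x^0=2^L/c$, $y^0=0$ and $s^0=c$. By (7), $b=Ax^0=N\chi$, and $\mu_0=2^L$. Let $C=\sum_{i=1}^Nc_i$, and note that $\sum_{i>j}c_i\le2pc_j$.

Suppose that the first rung on a path from $u_0$ to $v_0$ is at level $j$. The path enters and leaves each of $T_1,\dots,T_j$, so it costs at least

$$2\sum_{i=1}^jc_i+6pc_j\ge2C+2p.$$

After at most $N$ calls, Corollary 3.2 gives $y(u_N)=y(v_N)$. Summing the dual constraints over all rail arcs yields $\chi^Ty\le2C$.

Hence a feasible triple has $n\mu\ge2pN$. Since $n\le22pN$, this gives $\mu\ge1/11$. Finally, $N\ge\sqrt{nL/22}$. ∎

This is a bound of order $\sqrt{n\log(1/\varepsilon)}$ in the range $\log(1/\varepsilon)=O(n)$.

### 8.3 What remains unproved

The dense instance of [1] gives the order $\min\{n,\sqrt n\log(1/\varepsilon)\}$, including from infeasible starts. Our feasible-start bounds match it for fixed $\varepsilon\le1/2$ and for $\log(1/\varepsilon)=\Theta(n)$, but not in between. Corollary 5.1 uses the accuracy $n^{-2}$. We do not know whether network matrices can force the full logarithmic factor.

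Theorems 1.1 and 1.3 exclude:

- leverage-score weights, as in [12];
- independent random perturbations of individual arcs;
- solver errors that break ties among unexposed arcs;
- general modifications of the graph, combinatorial steps, and nonlinear subproblem solvers.

They are therefore consistent with the faster flow algorithms [5, 6, 7], which use operations of the last kind.

Theorem 1.2 permits any direction errors that preserve feasibility and (5). It does not cover a neighborhood that only bounds the products from below.

## 9 Relation to earlier work and verification

The closest work is the note [1], which builds on the line of lower bounds begun by Todd and Ye [2]. We take from it the plan of combining a fixed instance, a flag that advances once per call, and a positivity certificate. Our arcwise model extends the entrywise operations allowed in its Section 8.1. The flag there comes from a reverse-Helmert frame, and the note explicitly leaves rational data, finite precision and changed metrics outside its claims. Here Eulerian cells and balanced bridges produce a flag inside a totally unimodular matrix with two nonzeros per column.

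Lower bounds based on the shape of the central path were proved by Deza, Nematollahi and Terlaky [8] and by Allamigeon and coauthors [9, 10]. Those examples use heavily redundant Klee–Minty cubes or coefficients of widely separated magnitudes. Theorem 1.2 follows their idea of counting segments, but uses unit costs on a planar graph and a constant reduction of the gap.

The term "zero-respecting" and the corresponding chain argument are adapted from first-order complexity theory; see Carmon et al. [11]. A bundle of $k$ paths of length $k$, set against a single edge, is the example used in [4] to show that an electrical flow can be badly congested. Section 7 places such bundles in a chain of bridges, which gives a bound for all zero-respecting reweighting rules at once. We know of no earlier bounds of these orders on unweighted graphs for these classes of methods.

No step of the proofs relies on numerical computation or on a theorem of [1]. The upper bounds cited from [3] and [4] serve only to show tightness.
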